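# IDENTIFICATION WITHOUT PREDICTION: A SQUARE-ROOT LAW FOR PROGNOSTIC COVARIATES IN FIXED-CONFIDENCE TREATMENT ALLOCATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Prognostic covariates are usually exploited by fitting an outcome predictor. First-order theory treats this fit as free, so it does not say what covariates are worth when the experiment is too short to learn the predictor. We study this question for fixed-confidence identification of a group-level treatment allocation. The covariate distribution is known, outcomes take at most $2^b$ values in $[0,1]$, and the error probability $\delta$ must hold without an outcome model. Let $L=\log(1/\delta)$ be large, and let the value gaps be at most a small number $\Delta$. On every family of instances where prediction to constant accuracy needs more than $D$ observations, we prove that the worst-case expected stopping time is at least of order

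$$\min\left\{\frac{L}{\Delta^2},\ \frac L\Delta+\sqrt{\frac{DL}{b\Delta}}\right\}.$$

For every $D$ and $b$, we construct a family on which this order is attained. Covariates can therefore shorten an experiment polynomially even though no learner trained on it does appreciably better than a constant, and the formula gives the largest possible gain. The lower bound comes from a reduction that turns any correct procedure into a learner, instance by instance, with the sharp constant in the characteristic time. For binary outcomes, we also determine the dependence on the noise level.

## 1 INTRODUCTION

An experimenter who must decide which groups receive a scarce treatment often records much more than group membership. A request to an online service, for example, comes with a long description of the user and the workload. Such covariates may nearly determine the outcome, through a relationship that takes far more observations to learn than the experiment can afford. It is natural to expect that they are then useless.

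Two lines of work bear on this expectation. The first concerns efficiency with covariates. Asymptotic bounds replace outcome variances by residual variances (Hahn, 1998; Armstrong, 2022), and contexts play a similar role in fixed-confidence identification (Kato & Ariu, 2026; Cho & Kallus, 2026). Our starting point is Anonymous (2026), who study constrained allocations in a Gaussian kernel model with known covariate distribution. They show that learning the prognostic functions is free at first order when the model is fixed and $\delta\downarrow0$. In their simulations, however, the learned procedure remains slower than a covariate-free oracle benchmark through $\log(1/\delta)=100$. Lower bounds that charge for learning exist for estimation (Mou et al., 2022; Balakrishnan et al., 2023; Li & Simchi-Levi, 2026; Cytrynbaum, 2026). These use smoothness classes, shattered sets, or unstructured neighborhoods. They do not cover an arbitrary family whose structure a procedure may exploit.

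The second line compares testing with learning. Several particular problems can be tested with roughly the square root of their learning sample size (Kearns & Ron, 2000; Balcan et al., 2012; Kong & Valiant, 2018). In the other direction, refutation algorithms yield learners (Vadhan, 2017; Kothari & Livni, 2018), and boosting yields forecasts that specified tests cannot distinguish from the truth (Trevisan et al., 2009; Dwork et al., 2021; Marcussen et al., 2024). These general reductions allow polynomial losses, while the possible gain from covariates is itself polynomial in the inverse gap. The question is thus a quantitative one:

> *How much can covariates shorten a valid experiment when their relationship to the outcome cannot be learned in time?*

We answer it for procedures that are correct without an outcome model. We assume a known covariate distribution, finitely many outcome values, and small gaps and error probability. The paper makes three **contributions**:

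1. We convert any correct procedure into a learner. On instances with gaps at most $\Delta$ where the procedure has expected length at most $n$, the learner uses $O\{bn(1+n\Delta/L)\}$ observations. Its prediction errors, inserted in the characteristic time, account for the procedure's speed up to any fixed tolerance (Theorem 1).
2. We deduce the square-root lower bound for every family that is hard to predict, with no smoothness, convexity, or noise assumption (Theorem 2).
3. We attain the bound up to constants, simultaneously in $D$, $b$, $\Delta$, and $\delta$. For binary outcomes, the upper and lower bounds also match at every noise floor up to $1/4$ (Theorem 3).

## 2 Problem Setup

**Deployment objective.** We use the allocation problem of Anonymous (2026). Covariates $X$ have a known law $P_X$ and determine a group $G\in[M]$, with $p_m=\mathbb P(G=m)>0$. A cell $c=(m,a)$ pairs a group with a treatment, and there are $K$ cells. A finite set $\mathcal Z$ of at least two allocations encodes the capacity constraints. Each $z\in\mathcal Z$ has nonnegative entries with $\sum_a z_{m,a}=p_m$. Its value is $z^\top\theta$, where $\theta_c$ is the mean outcome in cell $c$.

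When the optimum $z^*$ is unique, write $d_z=z^*-z$ and call $\Delta_z=d_z^\top\theta$ the gap of $z$. A cell is *relevant* if two allocations differ on it.

**Outcome model.** Outcomes lie in a known set $\mathcal Y$ with $\{0,1\}\subseteq\mathcal Y\subset[0,1]$ and $|\mathcal Y|\le2^b$, for an integer $b\ge1$. An instance $P$ specifies arbitrary measurable conditional probabilities $P_c(y\mid x)$. We write $P_c$ for the law of $(X,Y)$ in cell $c$, $P_{X,c}$ for its known covariate marginal, and $P_cf$ for an expectation. An instance has *floor* $\gamma\in[0,1/2]$ if $P_c(y\mid x)\ge\gamma$ for all $c,x,y$. Every instance has floor $0$, which is our main case.

**Sequential experiment.** Units arrive independently. Before round $t$, the procedure selects treatment probabilities $q_t$ from a convex set $\mathcal Q$, which contains a design $q^{(0)}$ with positive entries. It draws $A_t\sim q_t(\cdot\mid G_t)$ and observes $(X_t,A_t,Y_t)$. Procedures may be randomized.

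**Fixed-confidence objective.** A procedure with stopping time $\tau$ is *$\delta$-correct* if, on every instance with a unique optimum, it stops and returns that optimum with probability at least $1-\delta$. It may be designed to be fast on a particular family, but it must also be correct outside that family.

**Prediction objective.** A *learner* receives independent observations from every $P_c$ and returns functions $h_c:\mathcal X\to[0,1]$. Define

$$\operatorname{err}_c(h)=P_c(Y-h(X))^2,\qquad \operatorname{risk}_c(P)=\mathbb E_P[\operatorname{err}_c(h_c)].$$

A family $\mathcal F$ of instances with common $P_X$ and $\mathcal Y$ is *$D$-unpredictable* if, in some relevant cell $c$, every learner with at most $D$ observations per cell has $\sup_{P\in\mathcal F}\operatorname{risk}_c(P)\ge1/16$.

Constants may depend on $(p,\mathcal Z,\mathcal Q)$ and on a stated tolerance $\epsilon$. They do not otherwise depend on the covariate space or its distribution, and they do not depend on $\mathcal Y$ or the procedure.

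## 3 Fixed-Confidence Sample Complexity

### 3.1 What a Fast Procedure Reveals

For a nonnegative vector $v$, define

$$T(\theta,v)=2\inf_{q\in\mathcal Q}\max_{z\ne z^*}\frac1{\Delta_z^2}\sum_{c=(m,a)}\frac{d_{z,c}^2v_c}{p_mq_c},\tag{1}$$

with $0/0=0$. When $v$ lists residual variances, this is the full-covariate characteristic time of Anonymous (2026). We will evaluate it at the risks of a learner. Put

$$L=\log(1/\delta),\qquad n_0=\frac{(\Delta+\gamma)L}{\Delta^2}.\tag{2}$$

For $\gamma=0$, this gives $n_0=L/\Delta$.

**Theorem 1** (From identification to prediction). *For every $\epsilon\in(0,1)$ there is a constant $C$ with the following property. Let $n,L,1/\Delta\ge C$, let $\gamma\in[0,1/2]$, and fix a $\delta$-correct procedure. There is a learner using at most*

$$C\,b\,n\left(1+\frac n{n_0}\right)\tag{3}$$

*observations per cell such that*

$$T\big(\theta(P),(\operatorname{risk}(P)-\epsilon)_+\big)\,L\le(1+\epsilon)n\tag{4}$$

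*for every instance $P$ with a unique optimum, floor $\gamma$, $\mathbb E_P[\tau]\le n$, and $\min\{\max_z\Delta_z,\sqrt{L/n}\}\le\Delta$.*

Appendix A gives the proof. The positive part is taken cell by cell. One learner serves all of these instances, and it uses only the input-output behavior of the procedure. If $n/L$ is large, choosing $\Delta=\sqrt{L/n}$ removes every assumption on the gaps.

The factor $2$ in Eq. (1) cannot be increased. With two Bernoulli arms and a constant covariate, each risk is at least the outcome variance. The characteristic time attained by Garivier & Kaufmann (2016) is asymptotic to Eq. (1), evaluated at these variances, as both means approach $1/2$.

### 3.2 The Square-Root Law

Define

$$n_\star=\min\left\{\frac L{\Delta^2},\ n_0+\sqrt{\frac{Dn_0}{b}}\right\}.\tag{5}$$

**Theorem 2** (Lower bound for every unpredictable family). *There is a constant $C$ such that the following holds when $L,1/\Delta\ge C$. Let $\mathcal F$ be $D$-unpredictable, and suppose its members have unique optima, floor $\gamma$, and gaps at most $\Delta$. Then every $\delta$-correct procedure satisfies*

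$$\sup_{P\in\mathcal F}\mathbb E_P[\tau]\ge n_\star/C.$$

*The conclusion also holds when treatment probabilities may depend on the current covariates.*

Appendix B gives the proof. Any positive constant can replace $1/16$ in this theorem, at the cost of changing $C$.

**Theorem 3** (Identification without prediction). *For every $\epsilon\in(0,1/48]$ there is a constant $C$ such that the following holds when $L,1/\Delta\ge C$. Let $D\ge1$. Suppose that $\gamma=0$ and $b$ is arbitrary, or that $b=1$ and $\gamma\le1/4$. Let $\mathcal Y$ be the uniform grid with $2^b$ points. There are a covariate law and a finite family $\mathcal F$, with unique optima, floor $\gamma$, and gaps at most $\Delta$, such that:*

1. *On average over $\mathcal F$, no learner with $D$ observations per cell improves on the risk of the constant predictor $1/2$ by more than $\epsilon$ in any cell. Moreover, $\mathcal F$ is $D$-unpredictable.*
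2. *Some $\delta$-correct procedure has $\sup_{P\in\mathcal F}\mathbb E_P[\tau]\le Cn_\star$.*

Appendix C gives the proof. Without a noise floor, Theorems 2 and 3 give three regimes.

| Difficulty of prediction | Smallest possible order of the stopping time |
|---|---|
| $D\le bL/\Delta$ | $L/\Delta$ |
| $bL/\Delta\le D\le bL/\Delta^3$ | $\sqrt{DL/(b\Delta)}$ |
| $D\ge bL/\Delta^3$ | $L/\Delta^2$, the covariate-free order |

For example, suppose binary outcomes remain unpredictable after $L/\Delta^2$ observations, the length of an unadjusted experiment. There are such families on which identification takes $O(L/\Delta^{3/2})$ rounds, and none on which it takes a smaller order.

Outcome precision and noise act in opposite directions. Taking $b\ge D$ gives order $L/\Delta$ however hard prediction is. For binary outcomes with a constant positive floor, Eq. (3) becomes $O(n)$ whenever $n=O(L/\Delta^2)$. In that case, a gain from covariates implies a matching gain in prediction from a constant multiple of the experiment's sample size.

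## 4 Procedures

### 4.1 Learning from a Stopping Rule

A correct procedure must change its answer when outcomes are contaminated enough to change the optimum. The learner contaminates its data with its own forecasts and records which observations the procedure objects to. It then revises the forecasts by exponential weights (Freund & Schapire, 1999), as in the boosting arguments cited above. The main new step is to extract a useful revision from only $O(n)$ observations, uniformly in $\delta$.

**Guesses.** The learner tries every *guess*, which consists of:

- an allocation $z^\circ$;
- sizes $n_c\le2n$ that are positive multiples of $\lceil\epsilon n\rceil$;
- contamination rates $\eta_c\in[0,C_1\Delta]$ that are multiples of $\Delta$;
- target means $\vartheta_c\in(0,1)$ that are multiples of $\epsilon^2/2$.

The constants $C_1$, $C_2$, and $R$ in this subsection are fixed in Appendix A. The number of guesses is bounded by a constant. Given $n_c$ observations from each cell, let $\phi$ be the probability that the procedure, fed from these observations, returns $z^\circ$ without needing more.

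**Scores.** A *forecast* $W_c$ is a law on $\mathcal X\times\mathcal Y$ with covariate marginal $P_{X,c}$. Given forecasts, draw a fresh table with $n_c$ rows for each cell $c$. Row $i$ holds $R$ independent observations $\xi_{i1},\dots,\xi_{iR}$ from its cell. Writing $[\xi]$ for a point mass, define for $t\in[0,1]$

$$\mu_{ij,t}=(1-t\eta_c)[\xi_{ij}]+t\eta_cW_c,\qquad \mu_{i,t}=\frac1R\sum_j\mu_{ij,t},\qquad S_t=\int\max(\phi,\delta)\,d\bigotimes_i\mu_{i,t}.$$

Let $S_{i,t}(\xi)$ be the same integral with coordinate $i$ fixed at $\xi$. The leave-one-out scores and their average are

$$u_{ij,t}=\min\left\{\frac{S_{i,t}}{(R-1)^{-1}\sum_{l\ne j}\mu_{il,t}S_{i,t}}-1,\ \epsilon\right\},\qquad g_c=\frac1{Rn_c}\sum_{i\in c}\sum_j\int_0^1\frac{u_{ij,t}}{t+\epsilon}\,dt.\tag{6}$$

The function $u_{ij,t}$ does not depend on $\xi_{ij}$. Also $|u_{ij,t}|\le1$ and $|g_c|\le1/\epsilon$.

**Forecast updates.** Set

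$$H=\lceil C_2b(1+n/n_0)\rceil,\qquad \zeta=\frac{\epsilon^3(\Delta+\gamma)}{30C_1\Delta}.$$

In step $k=1,\dots,H$, use

$$W_{c,k}(y\mid x)\propto\exp\Big\{\beta_{c,k}y+\zeta\sum_{l<k}g_{c,l}(x,y)\Big\},\tag{7}$$

where $\beta_{c,k}$ makes the mean outcome equal to $\vartheta_c$. This is possible without knowing $P$ because $P_X$ is known. Compute $g_{c,k}$ from a fresh table, and let $\bar g_c=H^{-1}\sum_kg_{c,k}$.

**Complete learner.** For $\kappa>0$, define

$$h^-_{g,\kappa}(x)=1\wedge\min_{y\in\mathcal Y}\Big\{y+\frac{|g(x,y)|}\kappa\Big\},\qquad h^+_{g,\kappa}(x)=0\vee\max_{y\in\mathcal Y}\Big\{y-\frac{|g(x,y)|}\kappa\Big\}.\tag{8}$$

The candidate list for cell $c$ contains the constants $0$ and $1$. It also contains $h^\pm_{\bar g_c,\kappa}$ for every guess and every positive multiple $\kappa\le2/\epsilon^2$ of $1/n$. The learner builds a constant number of independent lists. In each cell, it returns the candidate with the smallest squared error on a validation sample.

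### 4.2 Certifying a Mean without Predicting Outcomes

**Instances.** Fix $\bar\theta\in[1/4,3/4]^K$ with a unique optimum $z^*$. Within each group, the covariate has four independent components:

- a *mark*, present with probability $\Delta$;
- a uniform block label $J\in[B]$;
- a uniform nonzero vector $U\in\mathbb F_2^b$;
- a uniform bit $I$.

Marked units in cell $c$ have Bernoulli$(\bar\theta_c)$ outcomes. For unmarked units, use the bijection $e(\mathbf r)=\sum_i2^{b-i}\mathbf r_i/(2^b-1)$ from $\mathbb F_2^b$ to $\mathcal Y$. Each cell and block has a symmetric matrix $\Sigma_{c,J}$ over $\mathbb F_2$, and

$$Y=\begin{cases}e(\Sigma_{c,J}U),&I=0,\\1-e(\Sigma_{c,J}U),&I=1.\end{cases}\tag{9}$$

If $\gamma>0$, this binary outcome is then flipped independently with probability $\gamma$. The family $\mathcal F$ ranges over all choices of the matrices. Unmarked outcomes always have mean $1/2$.

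**Pairwise evidence.** Under any instance, decode an unmarked observation as $\mathbf r=e^{-1}(Y)$ if $I=0$, and as $\mathbf r=e^{-1}(1-Y)$ otherwise. For two unmarked observations in the same cell and block, set

$$\Xi^\pm=\begin{cases}\mathbf 1\{\langle U',\mathbf r\rangle\ne\langle U,\mathbf r'\rangle\},&\gamma=0,\\ \pm\mathbf 1\{I\ne I'\}(Y+Y'-1),&\gamma>0.\end{cases}\tag{10}$$

The first line uses the symmetry behind the key distribution scheme of Blom (1985). Two observations can check each other, although predicting a new outcome in their block takes order $b$ observations. Lemma 5 shows that small mean scores certify an unmarked mean near $1/2$ under every instance. By the birthday effect, order $\sqrt{Bn_0}$ observations supply the order $n_0$ pairs needed when $B\gtrsim n_0$. Prediction needs order $Bb$ observations.

## 5 Conclusion

A valid experiment can benefit from prognostic structure that it cannot learn. The largest possible benefit follows the square-root law in Eq. (5). The reduction behind this law turns lower bounds for outcome prediction into lower bounds for all correct sequential procedures, including those tailored to the family at hand.

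**Limitations and future work.** The lower bounds require correctness over all conditional outcome laws on $\mathcal Y$. They do not apply to procedures valid only within a model, such as the Gaussian model of Anonymous (2026). The learner is not computationally efficient, and its constants are not optimized. The families in Theorem 3 are extremal constructions, and other families may need longer experiments. The lower bounds also apply to procedures that do not know $P_X$, but we have not shown that they are attained in that setting.

## A Proof of the Reduction

We take $\epsilon$ small and prove Eq. (4) with $O(\epsilon)$ in place of $\epsilon$. The implied constants do not depend on $\epsilon$, so rescaling gives the theorem. Constants denoted by $C$ may depend on $\epsilon$. The thresholds for $n$, $L$, and $1/\Delta$ are chosen last.

Replacing $\Delta$ by $\min\{\Delta,\sqrt{L/n}\}$ preserves the hypotheses and does not increase Eq. (3). We may therefore assume $n\Delta^2\le L$. Fix an instance $P$ as in Theorem 1.

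### A.1 Auxiliary lemmas

**Lemma 1** (A fixed-sample test). *There are a constant $\pi>0$, a design $q\in\mathcal Q$, a number $n'\le(1+O(\epsilon))n\le2n$, and sizes allowed in a guess such that*

$$\epsilon n\le n_c\le n'p_mq_c.$$

*The corresponding test $\phi$ with $z^\circ=z^*$ has $\mathbb E_P\phi\ge\pi$. It has $\mathbb E_Q\phi\le\delta$ whenever $z^*$ is strictly suboptimal under $Q$.*

*Proof.* Assignment depends on the current unit only through its group. We can thus generate the experiment from independent i.i.d. sequences, one for each cell, reading the next entry whenever that cell is visited. The groups and the internal randomization have laws that do not depend on the instance. Averaging over them defines $\phi$.

Let $n_1=\lfloor(1+\epsilon)n\rfloor$. Markov's inequality gives $\mathbb P_P(\tau\le n_1)\ge\epsilon/2$. Continue with $q^{(0)}$ after stopping, and put $\bar q=n_1^{-1}\sum_{t\le n_1}q_t\in\mathcal Q$. If $N_c$ counts visits to $c$ through round $n_1$, then $N_c-n_1p_m\bar q_c$ is a sum of martingale differences with variance at most $n_1$. By Chebyshev's inequality, for large $n$ and $L$, the event

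$$\{\tau\le n_1,\ \text{the output is }z^*,\ N_c\le n_1p_m\bar q_c+\epsilon n\ \text{for all }c\}$$

has probability at least $\epsilon/4$.

On this event, round $N_c$ up to a positive multiple $n_c$ of $\lceil\epsilon n\rceil$. Then $n_c\le n_1p_m\bar q_c+3\epsilon n\le n'p_mq_c$, where

$$n'=n_1+\frac{3\epsilon n}{\min_cp_mq_c^{(0)}},\qquad q=\frac{n_1\bar q+(n'-n_1)q^{(0)}}{n'}\in\mathcal Q.$$

There are at most $(2/\epsilon)^K$ rounded vectors. One of them occurs, together with the event, with probability at least $\pi=(\epsilon/4)(\epsilon/2)^K$. Fix this vector and a corresponding $q$.

If $z^*$ is strictly suboptimal under $Q$, an arbitrarily small generic contamination by Bernoulli outcomes gives an instance with a unique optimum other than $z^*$. There $\mathbb E\phi\le\delta$. Since $\phi$ uses finitely many observations, the bound passes to $Q$. □

Fix an integer $R\ge\max\{1+8/\epsilon,\ 4/(\pi\epsilon)^2\}$. The next lemma is the main step. Its use of entropy to bound sensitivity follows the idea in Impagliazzo et al. (2014).

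**Lemma 2** (Scores from one table). *Fix forecasts $W_c$. Suppose $\mathbb E_P\phi\ge\pi$ and $\mathbb E_Q\phi\le\delta$, where $Q_c=(1-\eta_c)P_c+\eta_cW_c$. If $L$ is large and $\max_c\eta_c$ is small, in terms of $\epsilon$ and $\pi$, then*

$$\mathbb E\sum_cn_c\Big\{\eta_c(P_c-W_c)g_c-\frac\lambda2P_cg_c^2\Big\}\ge\lambda L,\tag{11}$$

$$\mathbb E\sum_cn_c\{P_cg_c^2+\eta_cW_cg_c^2\}\le15L/\epsilon^2.\tag{12}$$

*Here $\lambda=1-c_0\epsilon$ for an absolute constant $c_0$.*

*Proof.* Put $f(t)=-\log S_t\in[0,L]$ and $w(t)=1/(t+\epsilon)$.

*Endpoints.* Independence of the rows gives $\mathbb ES_1=\mathbb E_Q\max(\phi,\delta)\le2\delta$. By Jensen's inequality, $\mathbb Ef(1)\ge L-\log2$.

Consider the average of $\max(\phi,\delta)$ over the $R$ independent columns. Averaging it over all permutations within rows gives $S_0$. Hence $\mathbb ES_0\ge\pi$ and $\operatorname{Var}S_0\le1/R$. It follows that $\mathbb P(S_0<\pi/2)\le\epsilon^2$ and

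$$\mathbb Ef(0)\le\log(2/\pi)+\epsilon^2L\le2\epsilon^2L.$$

Since $w'=-w^2$,

$$\mathbb E\int_0^1(wf'-w^2f)\,dt=\frac{\mathbb Ef(1)}{1+\epsilon}-\frac{\mathbb Ef(0)}\epsilon\ge(1-4\epsilon)L.\tag{13}$$

*Derivative and entropy.* Let $\omega_i=S_{i,t}/S_t$, so that $\mu_{i,t}\omega_i=1$. With $c$ denoting the cell of row $i$, multilinearity gives

$$f'(t)=\frac1R\sum_{i,j}\eta_c\{\omega_i(\xi_{ij})-W_c\omega_i\}.\tag{14}$$

The probability measure with density $\max(\phi,\delta)/S_t$ relative to $\bigotimes_i\mu_{i,t}$ has relative entropy at most $f(t)$. Its marginal densities are the $\omega_i$. Relative entropy with respect to a product measure is at least the sum of the marginal relative entropies. With $\psi(x)=x\log x-x+1$ and $\Psi_{ij}=\mu_{ij,t}\psi(\omega_i)$, we obtain

$$\frac1R\sum_{i,j}\Psi_{ij}\le f(t).\tag{15}$$

*Two pointwise bounds.* Fix $i,j$ and $t>0$, and suppress the indices. We claim that

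$$(1-t\eta)u(\xi)^2+t\eta Wu^2\le(2+O(\epsilon))\Psi\le3\Psi,\tag{16}$$

$$\eta\{\omega(\xi)-W\omega\}\le\eta\{u(\xi)-Wu\}+C\sqrt{\eta/t}\,\Psi.\tag{17}$$

Write $\bar\omega=\mu_{ij,t}\omega$ and $\alpha=(R-\bar\omega)/(R-1)$. Then $u=\min\{\omega/\alpha-1,\epsilon\}$, and $\Psi\ge\psi(\bar\omega)$ by convexity.

If $\bar\omega>3$, then $\Psi\ge\bar\omega/3>1$. Both claims follow from $|u|\le1$ and $\omega(\xi)\le2\bar\omega\le6\Psi$.

Suppose $\bar\omega\le3$. Taylor's theorem gives

$$\psi(x)\ge\frac{(x-1)^2}{2\max(1,x)}.\tag{18}$$

Therefore $|\alpha-1|=|\bar\omega-1|/(R-1)\le\min\{\epsilon/4,\epsilon\sqrt\Psi\}$. The number $\Omega=\alpha(1+\epsilon)$ lies in $[1+\epsilon/2,1+2\epsilon]$, and $\alpha(1+u)=\omega\wedge\Omega$. By Eq. (18), $(\omega\wedge\Omega-1)^2\le2\Omega\psi(\omega)$. The triangle inequality gives

$$\alpha(\mu_{ij,t}u^2)^{1/2}\le(\sqrt{2\Omega}+\epsilon)\sqrt\Psi,$$

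which proves Eq. (16). Next,

$$\omega(\xi)-W\omega\le\alpha\{u(\xi)-Wu\}+(\omega(\xi)-\Omega)_+.$$

Eq. (18) bounds the last term by $6\psi(\omega(\xi))/\epsilon\le12\Psi/\epsilon$. Eq. (16) gives $\eta|u(\xi)-Wu|\le5\sqrt{\eta\Psi/t}$. Since $|\alpha-1|\le\sqrt\Psi$, Eq. (17) follows.

*Averaging.* The function $u_{ij,t}$ is independent of $\xi_{ij}$. In expectation, its value and its square at $\xi_{ij}$ can therefore be replaced by their $P_c$-averages. Eqs. (14), (15), and (17) give

$$\mathbb E\sum_cn_c\eta_c(P_c-W_c)g_c\ge\mathbb E\int_0^1wf'\,dt-C L\max_c\sqrt{\eta_c}.$$

Jensen's inequality and Eqs. (15) and (16) give

$$\mathbb E\sum_cn_cP_cg_c^2\le(2+O(\epsilon))\,\mathbb E\int_0^1w^2f\,dt\le3L/\epsilon.$$

Together with Eq. (13), these prove Eq. (11). Finally, Cauchy–Schwarz gives $(\int_0^1wu\,dt)^2\le2\int_0^1\sqrt t\,w^2u^2\,dt$. Hence

$$\mathbb E\sum_cn_c\eta_cW_cg_c^2\le2\int_0^1\frac{\sqrt t}{\epsilon^2}\frac{3L}t\,dt=\frac{12L}{\epsilon^2},$$

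which proves Eq. (12). □

Define $V_{c,k}=W_{c,k}g_{c,k}^2$ if $\gamma\le\Delta$, and $V_{c,k}=P_cg_{c,k}^2/\gamma$ otherwise. In both cases $W_{c,k}g_{c,k}^2\le V_{c,k}$.

**Lemma 3** (Forecast regret). *Every forecast $W^*$ with mean $\vartheta_c$ satisfies, pathwise,*

$$W^*\bar g_c\le\frac1H\sum_k(W_{c,k}g_{c,k}+\zeta V_{c,k})+\frac b{\zeta H}.$$

*Proof.* Suppress $c$ and define

$$\Phi_k=\min_{\beta\in\mathbb R}\int\log\sum_{y\in\mathcal Y}\exp\Big\{\beta(y-\vartheta)+\zeta\sum_{l<k}g_l(x,y)\Big\}\,dP_{X,c}(x).$$

The objective is strictly convex and coercive because $0<\vartheta<1$. Its minimizer is the coefficient in Eq. (7). We have $\Phi_1\le b$. A log-sum-exp dominates every average of its arguments, so $\Phi_{H+1}\ge\zeta HW^*\bar g$. Evaluating the next objective at the current minimizer gives

$$\Phi_{k+1}-\Phi_k\le\int\log W_k(e^{\zeta g_k}\mid x)\,dP_{X,c}(x)\le\zeta W_kg_k+\zeta^2V_k.$$

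For $\gamma\le\Delta$, the last step uses $|\zeta g_k|\le1$ and $e^s\le1+s+s^2$ on $[-1,1]$. For $\gamma>\Delta$, it uses Hoeffding's lemma and $\max_yg_k(x,y)^2\le P_c(g_k^2\mid x)/\gamma$. Sum over $k$. □

**Lemma 4** (A predictor or an inexpensive shift). *Let $g$ be bounded and $\kappa>0$. Suppose both predictors in Eq. (8) have error at least $P_cg^2/\kappa^2+3\epsilon$. For every $\vartheta$ with $|\vartheta-\theta_c|\le\epsilon^2$, there is a forecast $W^*$ with mean $\vartheta$ and*

$$(P_c-W^*)g\le\kappa|\vartheta-\theta_c|.$$

*Proof.* By reflection, assume $\vartheta\le\theta_c$. Put $h=h^-_{g,\kappa}$, and let $y^\circ(x)$ attain the inner minimum in Eq. (8). We always have $h(X)\le Y+|g(X,Y)|/\kappa$. Consider the event

$$E=\{h(X)<Y-|g(X,Y)|/\kappa-\epsilon\}.$$

Outside $E$, we have $|Y-h|\le|g|/\kappa+\epsilon$. Since $|Y-h|\le1$, this implies $(Y-h)^2\le g^2/\kappa^2+2\epsilon$. The hypothesis therefore forces $P_c(E)\ge\epsilon$. On $E$ we have $h(X)<1$, so

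$$Y-y^\circ(X)>\epsilon+\frac{|g(X,Y)|+|g(X,y^\circ(X))|}\kappa.$$

Replacing $Y$ by $y^\circ(X)$ on $E$ lowers the mean by at least $\epsilon^2$. It lowers the expectation of $g$ by at most $\kappa$ times the fall in the mean. Perform the replacement with the constant probability that makes the new mean $\vartheta$. □

### A.2 Proof of Theorem 1

*Proof.* We first identify the accuracy of the learner, and then bound the characteristic time at that accuracy.

*Accuracy and sample size.* Let $\hat v_c$ be the smallest error in one candidate list for cell $c$. Put $\pi_0=\epsilon^6/400$, and choose a deterministic quantile $\bar v_c$ with

$$\mathbb P(\hat v_c<\bar v_c)\le\frac{\pi_0}{2K}\le\mathbb P(\hat v_c\le\bar v_c).\tag{19}$$

Set $v_c=\bar v_c-3\epsilon$ if $\bar v_c\ge4\epsilon$, and $v_c=0$ otherwise.

With probability at least $1-\epsilon$, a constant number of independent lists contains a candidate with error at most $\bar v_c$. There are at most $Cn$ candidates. By Hoeffding's inequality, validation on $C\log n$ observations adds at most $\epsilon$ to the expected error. Thus

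$$\operatorname{risk}_c(P)\le v_c+6\epsilon.\tag{20}$$

Each guess in each list uses at most $2RHn$ observations per cell. This proves Eq. (3).

*The right guess.* Take $(n_c)$, $q$, and $\phi$ from Lemma 1. Fix a competitor $z$, and write $d=d_z$ and $\Gamma=\sum_cd_c^2v_c/n_c$. We will prove

$$\frac{\Delta_z^2}{2\Gamma}\ge(1-O(\epsilon))L.\tag{21}$$

We may assume $\Gamma>0$ and $\Delta_z^2/(2\Gamma)\le L$. Call a cell *active* if $d_cv_c\ne0$. Until Eq. (21) is proved, sums over cells run over active cells. Define $s_c^0=\Delta_z|d_c|v_c/(n_c\Gamma)$. Then

$$\sum_c|d_c|s_c^0=\Delta_z,\qquad\sum_c\frac{n_c(s_c^0)^2}{2v_c}=\frac{\Delta_z^2}{2\Gamma}.$$

In particular, $s_c^0\le\min\{\Delta_z/|d_c|,\sqrt{2L/(\epsilon n)}\}\le C\Delta$.

Every list contains the constants $0$ and $1$, so $4\epsilon\le\theta_c\le1-4\epsilon$ in active cells. Choose the grid point $\vartheta_c=\theta_c-\operatorname{sign}(d_c)\sigma_c$ with $\epsilon^2/2\le\sigma_c<\epsilon^2$. Let $\eta_c$ be the least multiple of $\Delta$ for which $s_c:=\eta_c\sigma_c>s_c^0$. Then $\Delta\le\eta_c\le C_1\Delta$ for a constant $C_1\ge1$, which we now fix. Set $\eta_c=0$ in inactive cells.

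Since $s_c-s_c^0\le\epsilon^2\Delta$, $v_c\ge\epsilon$, $\sum_cn_c\le2n$, and $n\Delta^2\le L$,

$$\Big(\sum_c\frac{n_cs_c^2}{2v_c}\Big)^{1/2}\le\Big(\frac{\Delta_z^2}{2\Gamma}\Big)^{1/2}+\epsilon\sqrt L.\tag{22}$$

For this guess, contamination by the forecasts of any step lowers $d^\top\theta$ by $\sum_c|d_c|s_c>\Delta_z$. Hence $z^*$ becomes strictly suboptimal, and Lemma 2 applies conditionally at every step.

*The average payoff is large with constant probability.* Define

$$\mathsf G_k=\sum_cn_c\eta_c(P_c-W_{c,k})g_{c,k},\qquad \mathsf C_k=\sum_cn_c\Big\{\frac\lambda2P_cg_{c,k}^2+\eta_c\zeta V_{c,k}\Big\}.$$

Let $\mathbb E_k$ denote expectation given the earlier tables. Eq. (12) gives

$$\mathbb E_k\sum_cn_cV_{c,k}\le\frac{30L}{\epsilon^2(\Delta+\gamma)}.$$

The choice of $\zeta$ and Lemma 2 therefore yield

$$\mathbb E_k(\mathsf G_k-\mathsf C_k)\ge(\lambda-\epsilon)L,\qquad\mathbb E_k\mathsf C_k\le9L/\epsilon^2.$$

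For $C_2$ large enough, Cauchy–Schwarz gives

$$\mathbb E_k\mathsf G_k^2\le2\Big(\sum_cn_c\eta_c^2\Big)\mathbb E_k\sum_cn_c(P_cg_{c,k}^2+V_{c,k})\le\frac{CL^2n}{n_0}\le HL^2.$$

Enlarging $C_2$ also ensures

$$\sum_c\frac{n_c\eta_cb}{\zeta H}\le\frac{CbLn}{n_0H}\le\epsilon L.\tag{23}$$

Let $\mathsf D=H^{-1}\sum_k\{\mathsf G_k-\mathsf C_k-\mathbb E_k(\mathsf G_k-\mathsf C_k)\}$, which has mean zero. Orthogonality of martingale differences and $\mathsf C_k\ge0$ give $\|\mathsf D_+\|_2\le L+9L/\epsilon^2\le10L/\epsilon^2$. With $\pi'=\mathbb P(\mathsf D>-\epsilon L)$,

$$\epsilon L(1-\pi')\le\mathbb E\mathsf D_-=\mathbb E\mathsf D_+\le10L\epsilon^{-2}\sqrt{\pi'}.$$

Thus $\pi'\ge\pi_0$. By Eq. (19), there is a realization on which $\hat v_c\ge\bar v_c$ in every cell and

$$\frac1H\sum_k(\mathsf G_k-\mathsf C_k)\ge(\lambda-2\epsilon)L.\tag{24}$$

*Poor prediction limits the payoff.* On this realization, put $\|\bar g_c\|=(P_c\bar g_c^2)^{1/2}$. Let $\kappa_c$ be the least multiple of $1/n$ exceeding $\|\bar g_c\|/\sqrt{v_c}$. It lies in the learner's grid. Both $h^\pm_{\bar g_c,\kappa_c}$ have error at least $v_c+3\epsilon$. Lemma 4 supplies $W_c^*$ with mean $\vartheta_c$ and $(P_c-W_c^*)\bar g_c\le\kappa_c\sigma_c$. Lemma 3, Jensen's inequality, and Eq. (23) now give

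$$\frac1H\sum_k(\mathsf G_k-\mathsf C_k)\le\sum_cn_c\Big\{s_c\kappa_c-\frac\lambda2\|\bar g_c\|^2\Big\}+\epsilon L\le\frac1\lambda\sum_c\frac{n_cs_c^2}{2v_c}+2\epsilon L.$$

The last step maximizes over $\|\bar g_c\|$ and uses $\sum_cn_cs_c/n\le2C_1\Delta\le\epsilon L$. Comparing with Eqs. (22) and (24) proves Eq. (21).

Finally, $n_c\le n'p_mq_c$ implies, for every competitor,

$$\frac2{\Delta_z^2}\sum_c\frac{d_{z,c}^2v_c}{p_mq_c}\le\frac{2n'\Gamma}{\Delta_z^2}\le(1+O(\epsilon))\frac nL.$$

Hence $T(\theta,v)L\le(1+O(\epsilon))n$. Eq. (20) and monotonicity of $T$ in $v$ complete the proof. □

## B Proof of the Square-Root Lower Bound

*Proof of Theorem 2.* Let $n=\sup_{P\in\mathcal F}\mathbb E_P[\tau]$, which we may assume finite.

*The term $n_0$.* Fix $P\in\mathcal F$, a competitor direction $d$, and a cell with $d_c\ne0$. Put $s=2\Delta/|d_c|$. If $\gamma\ge2s$, move conditional probability $s$ between outcomes $0$ and $1$ in this cell, in the direction that lowers $d^\top\theta$. The resulting instance $Q$ has $D_{\rm KL}(P_c\|Q_c)\le4s^2/\gamma$, by the chi-squared bound.

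If $\gamma<2s$, contaminate each cell at rate $C\Delta$, using outcome $1$ where $d_c<0$ and outcome $0$ elsewhere. Since $\sum_cd_c=0$ and $d\ne0$, this reverses the comparison for large enough $C$. Each cell divergence is at most $-\log(1-C\Delta)$.

In both cases $z^*$ is strictly suboptimal under $Q$, and all cell divergences are at most $C\Delta^2/(\Delta+\gamma)$. A further arbitrarily small contamination makes the optimum of $Q$ unique. Lemma 1 of Kaufmann et al. (2016), with $N_c(\tau)$ the number of visits to cell $c$, gives

$$\sum_c\mathbb E_P[N_c(\tau)]D_{\rm KL}(P_c\|Q_c)\ge(1-2\delta)\log\frac{1-\delta}\delta\ge\frac L2.$$

Thus $n\ge n_0/C$. In particular, $n$ is large enough for Theorem 1.

*The square-root term.* Apply Theorem 1 with $\epsilon=1/32$. If its learner uses more than $D$ observations per cell, then

$$D\le Cbn(1+n/n_0)\le C'bn^2/n_0,$$

so $n\ge\sqrt{Dn_0/(C'b)}$. Otherwise some $P\in\mathcal F$ has risk greater than $3/64$ in a relevant cell. Some competitor differs from $z^*(P)$ on that cell and has gap at most $\Delta$. Eqs. (1) and (4) then give $n\ge L/(C\Delta^2)$. Together with $n\ge n_0/C$, these alternatives prove the bound.

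*Covariate-dependent assignment.* Such a procedure can be simulated using $q^{(0)}$. For each arriving unit, draw the treatment $A'$ that the procedure would choose. Pass the observation to it with probability $\mathbf 1\{A=A'\}q_{\min}/q^{(0)}_{G,A'}$, where $q_{\min}=\min_cq_c^{(0)}$. Otherwise discard the unit and the proposed choice. The acceptance probability given $(X,A')$ is $q_{\min}$. The simulation is therefore exact and multiplies the expected length by $1/q_{\min}$. □

## C Proof of Attainability

Use the family in Section 4.2. Its common mean vector is $\theta=\frac{1-\Delta}2\mathbf 1+\Delta\bar\theta$, so its gaps are at most $\Delta$. It has floor $\gamma$. Since $z^\top\mathbf 1=1$ for all $z$, there is a constant $c_*\in(0,1)$ such that every vector within $3c_*\Delta$ of $\theta$ in supremum norm has unique optimum $z^*$. For a large constant $C_3$, set

$$\rho=c_*\Delta,\qquad \ell=\lceil C_3n_0\rceil,\qquad B=\max\Big\{24\ell,\Big\lceil\frac D{\epsilon b\log2}\Big\rceil\Big\}.$$

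### C.1 Auxiliary lemmas

**Lemma 5** (Pairs certify the mean). *Fix any instance and cell. Draw a uniform block and two conditionally independent unmarked observations from it. If the unmarked mean differs from $1/2$ by more than $2\rho$, then $\mathbb E\Xi^+>\rho$ or $\mathbb E\Xi^->\rho$. Under a member of $\mathcal F$, each score has mean zero and second moment at most $2\gamma$, conditionally on every block.*

*Proof.* Let $\theta^{\rm u}$ be the unmarked mean. If $\gamma>0$, then $\mathbb E\Xi^\pm=\pm(\theta^{\rm u}-1/2)$. Under $\mathcal F$, a pair with $I\ne I'$ has complementary outcomes before flipping. Then $Y+Y'-1$ is a difference of two independent Bernoulli$(\gamma)$ variables, which gives the moment claims.

If $\gamma=0$, symmetry of $\Sigma_{c,J}$ makes the scores vanish under $\mathcal F$. Under an arbitrary instance, draw $(J,U)$. Draw decoded words $\mathbf r^0$ and $\mathbf r^1$ from their conditional laws given $(J,U)$ and $I=0$ or $I=1$, respectively. Independently draw $(U',\mathbf r')$ from block $J$.

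If $\langle U',\mathbf r^0+\mathbf r^1\rangle=1$, one of the two words fails the check against $(U',\mathbf r')$. The two failure probabilities sum to $2\mathbb E\Xi^+$. A nonzero word has inner product $1$ with $U'$ with probability at least $1/2$. Therefore $\mathbb P(\mathbf r^0\ne\mathbf r^1)\le4\mathbb E\Xi^+$, and

$$|\theta^{\rm u}-1/2|=\tfrac12\big|\mathbb E[e(\mathbf r^0)-e(\mathbf r^1)]\big|\le2\mathbb E\Xi^+.\qquad\square$$

**Lemma 6** (Unpredictability). *The first assertion of Theorem 3 holds.*

*Proof.* Draw all matrices independently and uniformly. Reveal the training outcomes before flipping, which can only help the learner. For a fresh unmarked unit, let $\mathcal V$ be the span of the vectors $U$ of the training units in its cell and block.

Suppose $U\notin\mathcal V$ and $\mathbf a\notin\mathcal V$. Their images in $\mathbb F_2^b/\mathcal V$ are nonzero, and are either equal or linearly independent. There is thus a vector $\mathbf f$ orthogonal to $\mathcal V$ with $\langle\mathbf f,U\rangle=\langle\mathbf f,\mathbf a\rangle=1$. Adding $\mathbf f\mathbf f^\top$ to $\Sigma_{c,J}$ preserves the training data and flips $\langle\mathbf a,\Sigma_{c,J}U\rangle$. This bit is therefore conditionally uniform.

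The same argument with no training data shows that $\Sigma_{c,J}U$ is uniform on $\mathbb F_2^b$. Unmarked outcomes are thus uniform on $\mathcal Y$ under the prior, and the constant predictor $1/2$ has average risk at least $1/12$.

The number $N$ of training units in the block is binomial with at most $D$ trials and success probability $1/B$. By symmetry, each nonzero vector belongs to $\mathcal V$ with probability at most

$$\frac{\mathbb E2^N-1}{2^b-1}\le\frac{\exp(D/B)-1}{2^b-1}\le\frac{2^{\epsilon b}-1}{2^b-1}\le\epsilon.$$

Each coordinate of $\Sigma_{c,J}U$ is therefore conditionally uniform outside an event of probability $2\epsilon$. The map $e$ is a convex combination of coordinates, and flipping only shrinks deviations from $1/2$. Jensen's inequality gives

$$\mathbb E\big(\mathbb E[Y\mid X,\text{training data}]-1/2\big)^2\le\Delta/4+\epsilon/2\le\epsilon,$$

where $\Delta/4$ accounts for marked units. The left side bounds any learner's average improvement over the constant predictor. Since $1/12-\epsilon\ge1/16$, the family is $D$-unpredictable. □

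### C.2 Proof of Theorem 3

*Proof.* It remains to construct the procedure. It always uses $q^{(0)}$ and performs independent *runs*. Put

$$\delta'=(\delta/8)^2,\qquad t_0=\lceil\sqrt{24B\ell}\rceil\le B,\qquad\lambda_0=\frac\rho{4(\rho+\gamma)}.$$

A run collects, in each cell, the first $t_0$ unmarked observations and the first $\lceil2c_*^{-2}\log(2/\delta')\rceil$ marked observations. Its expected length is at most

$$C(t_0+L/\Delta)\le C'\big(n_0+\sqrt{Dn_0/b}\big).$$

The run *passes* if all of the following hold in every cell:

1. The marked sample mean is within $c_*/2$ of $\bar\theta_c$.
2. At least $\ell$ blocks contain two or more unmarked observations.
3. After choosing $\ell$ such blocks uniformly and scoring the first two observations in each,
$$\prod_{j=1}^\ell\{1+\lambda_0(\rho-\Xi_j^\pm)\}\ge1/\delta'\qquad\text{for both signs}.$$

*Validity of a run.* Suppose $z^*$ is not the unique optimum under an instance $Q$. Then some cell has marked mean more than $c_*$ from $\bar\theta_c$, or unmarked mean more than $2\rho$ from $1/2$. In the first case, Hoeffding's inequality bounds the passing probability by $\delta'$.

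In the second case, choose the sign given by Lemma 5. Let $a_j\ge0$ be the expectation of $1+\lambda_0(\rho-\Xi^\pm)$ in block $j$, so that $B^{-1}\sum_ja_j\le1$. Block labels are uniform under every instance. Given condition 2, the selected blocks thus form a uniform $\ell$-subset of $[B]$. Their pairs are independent given the labels.

Maclaurin's inequality states that the average product of nonnegative numbers over $\ell$-subsets is at most the $\ell$th power of their mean. The product in condition 3 therefore has conditional expectation at most one. By Markov's inequality, the passing probability is again at most $\delta'$.

*Power of a run.* Fix $P\in\mathcal F$ and a cell. Condition 1 fails with probability at most $\delta'$. The number of blocks in condition 2 has expectation at least

$$\frac1B\binom{t_0}2\Big(1-\frac1B\Big)^{t_0-2}\ge\frac{t_0^2}{12B}\ge2\ell.$$

Occupancy counts are negatively associated (Dubhashi & Ranjan, 1998), so the variance of this number is at most its mean. Condition 2 fails with probability at most $2/\ell$.

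For $|x|\le1/2$, we have $\log(1+x)\ge x-x^2$ and $|\log(1+x)|\le2|x|$. Also $\lambda_0(\rho^2+2\gamma)\le\rho/2$. By Lemma 5, given the labels, the logarithm of each product has mean at least $\ell\lambda_0\rho/2$ and variance at most $2\ell\lambda_0\rho$. Moreover,

$$\ell\lambda_0\rho\ge C_3c_*^2L/4.$$

For large $C_3$ and $L$, Chebyshev's inequality and a union bound over cells show that a run passes with probability at least $3/4$.

*Stopping.* Return $z^*$ at the first $j\ge1$ for which at least half of the first $j$ runs have passed. If $z^*$ is not the unique optimum, this ever happens with probability at most

$$\sum_{j\ge1}2^j(\delta')^{j/2}=\sum_{j\ge1}(\delta/4)^j\le\delta/2.$$

Under $\mathcal F$, more than $j$ runs are needed with probability at most $\exp(-j/8)$. By Wald's identity, the expected total length is at most a constant times the expected length of one run.

On the same observations, maintain Hoeffding intervals for the cell means, with total error probability $\delta/2$ over all cells and sample sizes. Stop earlier if these intervals certify an optimum. This second rule stops almost surely whenever the optimum is unique. The combined procedure is therefore $\delta$-correct.

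Finally, if the minimum in Eq. (5) is $L/\Delta^2$, use a simpler run. Collect $\lceil2\rho^{-2}\log(2/\delta')\rceil$ outcomes per cell, and pass when every sample mean is within $\rho$ of $\theta_c$. Hoeffding's inequality gives the same validity and power bounds, with expected run length at most $CL/\Delta^2$. In either case, $\sup_{P\in\mathcal F}\mathbb E_P[\tau]\le Cn_\star$. □
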